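# Stability under Small Doubts: Exact Criteria for Misspecified Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Models of misspecified learning typically assume that the learner is certain that the unknown state never changes. We ask which predictions survive when she doubts this with arbitrarily small prior probability, while the true environment stays the same. We use the framework of Frick, Iijima, and Ishii (2020), with finitely many states and signals and with continuous, full-support signal distributions. Barring ties, certainty in a state is stable under all small doubts if and only if the state is *1-dominant*: it fits the data it generates at least as well as every mixture of states. If states are identified at every belief, then under one explicit family of small doubts the same condition determines global behavior. The possible point-mass limits are exactly the 1-dominant states, and beliefs converge to one of them almost surely whenever one exists. For this learner, global stability thus has a necessary and sufficient static criterion with any number of states. Under small doubts about isolated breaks with power-law dates, the criterion for being a possible limit becomes $p$-dominance (again under identification and barring ties), which selects among Berk-Nash equilibria. Finally, if no perceived signal distribution is a mixture of the others, some arbitrarily small doubt makes beliefs converge almost surely.

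## 1 Introduction

### 1.1 Motivation and overview

A learner with a wrong model acts on her beliefs, and her actions shape the data from which she learns. If she becomes certain of a state, that state must best fit the resulting data, so her belief is a Berk-Nash equilibrium (Esponda and Pouzo, 2016). It is much harder to say whether beliefs converge at all, and to which equilibrium. Frick, Iijima, and Ishii (2020, 2023), henceforth FII, set out to answer these questions from static primitives. Their tool is an order over states, $p$-dominance, under which the $p$th power of a posterior ratio is a supermartingale.

Their conditions for global convergence are sufficient but not necessary, and they do not choose among several strict equilibria. The exponent $p$ has no behavioral meaning: their local stability theorem asks only that some $p>0$ work. Their analysis also maintains, as does most of the literature, that the learner is *dogmatic*. However long her theory has been at odds with the data, she gives probability zero to the hypothesis that the state has changed.

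This paper shows that relaxing this assumption by an arbitrarily small amount leads to exact criteria. A *doubt* is a prior over time paths of the state that agrees with the dogmatic prior except on an event of probability $\eta$. The learner remains Bayesian, her model of signals in each state is unchanged, and so is the true process. With finitely many states and signals, and continuous, full-support signal distributions, we obtain four results.

First, barring ties, certainty in a state is stable under all small doubts if and only if that state 1-dominates all others at its own point-mass belief (Theorem 1). This is more demanding than Berk-Nash equilibrium. A strict equilibrium can be destroyed by a learner who is almost sure that the state never changes, and sure that it changes only finitely often.

Second, suppose that states are identified at every belief, and let the learner's small doubt include temporary spells of turbulence. Then the possible point-mass limits are exactly the 1-dominant states, and if there is one, beliefs converge almost surely (Theorem 2). In particular, *a point-mass belief is globally stable if and only if its state is the only 1-dominant state*. The criterion involves only the signal distributions at point-mass beliefs. It holds for any number of states and needs no monotonicity or genericity assumption.

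Third, suppose that the learner contemplates only isolated breaks, with a break after $n$ periods having probability of order $n^{-1/p}$, where $p\in(0,1)$. Under identification, for small $\eta$ and barring ties, the possible point-mass limits are exactly the $p$-dominant states (Theorem 3). If such a state exists and the dogmatic process has no stationary distribution on mixed beliefs, convergence is almost sure. Each of FII's orders with $p<1$ is therefore the exact stability criterion for some Bayesian learner, and varying $p$ ranks the strict Berk-Nash equilibria.

Fourth, if no perceived signal distribution is a mixture of the others, some arbitrarily small doubt makes beliefs converge almost surely, possibly to a mixed belief (Theorem 4). In such environments, perpetual cycling is never a robust prediction.

These results concern the doubting learner. We do not characterize global stability for the dogmatic one. The proofs avoid tracking her possibly complicated dynamics by following a single number, the posterior probability that a break has just occurred. We show that it can fall only slowly, and that it rises sharply whenever a recent break would explain the data well. Since it cannot exceed one, this restricts all long-run behavior.

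### 1.2 Related literature

*Dogmatic learning.* Following Berk (1966), several papers study convergence when the state is known to be fixed. Besides FII, these include Bohren and Hauser (2021), who treat two states, and Esponda, Pouzo, and Yamamoto (2021), who describe action frequencies by a differential inclusion. Fudenberg, Lanzani, and Strack (2021) characterize uniformly stable actions. Dai, Chen, and Qian (2026) classify the two-state case under Thompson sampling, including stationary fluctuations of beliefs, and give sufficient conditions with more states. Jin (2026) selects among parameters that fit equally well, whereas we select among strict equilibria. Numbered results of FII below refer to the 2020 version.

*Competing models.* Ba (2022) shows that a model persists against every competitor only if it admits a self-confirming equilibrium. Our learner only rearranges her own states over time, and equilibria that are not self-confirming can survive. Closest in spirit are Cho and Kasa (2015), who use large deviations to select among models that are repeatedly tested, and Cho and Kasa (2017), where a model with drifting parameters can drive out one with constant parameters. Our questions parallel those of Kandori, Mailath, and Rob (1993) and Kajii and Morris (1997) in games. Convergence through repeated rejection of hypotheses appears in Foster and Young (2003).

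*Statistics and probability.* The inequality defining 1-dominance is the first-order condition for projecting the truth on the convex hull of a model (Li, 1999). Grünwald and van Ommen (2017) link its failure to poor Bayesian performance. Bervoets, Faure, and Renou (2025) study a non-Bayesian learner who approaches a best-fitting mixture. Priors over switching dates are standard in prediction (van Erven, Grünwald, and de Rooij, 2012). Our proofs combine FII's moment bounds with three borrowed ideas: the rare-stretch strategy (Bodineau and Giacomin, 2004) and the fractional moment method (Toninelli, 2008) for random polymers, and the gain from rebalancing a portfolio (Cover, 1991).

## 2 Illustrative examples

We preview the results with two examples, which Section 6 analyzes.

**Example 1 (Confirmation bias).** As in Rabin and Schrag (1999), a binary signal matches a binary state with probability $\alpha>1/2$, and the learner unknowingly misreads some signals that conflict with her current view. The probability of misreading is continuous in her belief, is less than one, and equals $\chi$ when she is certain.

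If $\chi>\frac{2\alpha-1}{2\alpha}$, a dogmatic learner becomes certain of the false state with positive probability. We show that the threshold for this error to withstand doubt is exactly twice as high. For instance, if $\alpha=0.6$ and $1/6<\chi<1/3$, an arbitrarily small doubt can make her learn the truth almost surely. ▲

**Example 2 (Fast and slow learning).** FII contrast two kinds of environments. A monopolist who slightly misperceives the slope of demand still learns its intercept. An agent who buys costly information and slightly misperceives a base rate becomes certain of an extreme state, whatever the truth.

Doubt reverses the comparison. The second agent's mistaken belief is stable under all small doubts. The monopolist's correct belief is not, unless the true intercept is the highest or lowest one he considers. ▲

## 3 Model

### 3.1 Setup

There are finite sets of ***states*** $\Omega$, with $|\Omega|\ge2$, and ***signals*** $Z$. An ***environment*** specifies, for each $\mu\in\Delta(\Omega)$, a true signal distribution $P_\mu\in\Delta(Z)$ and perceived distributions $\hat P_\mu(\cdot|\omega)\in\Delta(Z)$. For $\lambda\in\Delta(\Omega)$, write $\hat P_\mu(\cdot|\lambda):=\sum_\omega\lambda(\omega)\hat P_\mu(\cdot|\omega)$. We maintain the following assumption.

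**Assumption 1.** $P_\mu$ and each $\hat P_\mu(\cdot|\omega)$ have full support and are continuous in $\mu$ on $\Delta(\Omega)$.

The environment is ***identified*** if $\hat P_\mu(\cdot|\omega)\neq\hat P_\mu(\cdot|\omega')$ for all $\mu$ and all $\omega\ne\omega'$. We say explicitly when this is assumed.

The learner has a prior over paths $(\omega_0,\omega_1,\ldots)$. Her ***belief*** $\mu_t$ is her posterior on the current state $\omega_t$, given $z_0,\ldots,z_{t-1}$. The signal $z_t$ is drawn from $P_{\mu_t}$, and she updates by Bayes' rule as if it were drawn from $\hat P_{\mu_t}(\cdot|\omega_t)$. We write $\mathbb P$ for the resulting true law.

Dependence on $\mu_t$ captures behavior that responds to beliefs about the current state, as with myopic agents or sequential social learning. For a forward-looking agent, it means that we hold the policy fixed.

The ***dogmatic*** learner draws $\omega_0$ from some $\nu\in\Delta(\Omega)$ and holds it fixed. Her beliefs follow FII's Markov process,
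$$\mu_{t+1}=\psi(\mu_t,z_t),\qquad \psi(\mu,z)(\omega):=\mu(\omega)\frac{\hat P_\mu(z|\omega)}{\hat P_\mu(z|\mu)}.$$
We write $\mathbb P^0_\pi$ for its law when $\mu_0$ has distribution $\pi$. A belief is ***mixed*** if it is not a point mass $\delta_\omega$.

### 3.2 Doubts

Fix a full-support $\nu$ and $\eta\in(0,1)$. An ***$\eta$-doubt*** is a prior that gives the constant path at each $\omega$ probability at least $(1-\eta)\nu(\omega)$.

We use two explicit families. Let $k$ be a nonincreasing probability distribution on $\{1,2,\ldots\}$ with ***tail*** $p\in(0,1)$, meaning that
$$\log k(n)/\log n\to-1/p.$$
An example is $k(n)\propto n^{-1/p}$. Both families divide time into independently drawn *regimes* of two kinds.

- A ***calm*** regime draws a state from $\nu$ and holds it fixed. It lasts forever with probability $1-\eta$, and exactly $n$ periods with probability $\eta k(n)$.
- A ***turbulent*** regime draws $\lambda$ uniformly from the finite grid $\Lambda:=\{\lambda\in\Delta(\Omega):\lceil1/\eta\rceil\lambda\in\mathbb Z^\Omega\}$, and then draws the state from $\lambda$ independently in each period. It ends after each period with probability $\eta$.

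**Definition 1.** Under a ***break doubt***, all regimes are calm. Under a ***turbulent doubt***, the first regime is calm, and each later regime is calm or turbulent with equal probability.

Both are $\eta$-doubts, and under both the state changes only finitely often with prior probability one. Neither depends on the environment. Given $\eta$, $k$, and one of the two families, we call $\delta_\omega$ ***globally stable*** if $\mathbb P[\mu_t\to\delta_\omega]=1$ for every full-support $\nu$.

### 3.3 Prediction accuracy and Berk-Nash equilibrium

Following FII, write $\omega\succsim^p_\mu\omega'$ for $p>0$ if
$$\sum_zP_\mu(z)\left(\frac{\hat P_\mu(z|\omega')}{\hat P_\mu(z|\omega)}\right)^p\le1,\tag{1}$$
and $\omega\succ^p_\mu\omega'$ if the inequality is strict. Write $\omega\succ_\mu\omega'$ if $\sum_zP_\mu(z)\log\frac{\hat P_\mu(z|\omega')}{\hat P_\mu(z|\omega)}<0$, so that $\omega$ has lower Kullback-Leibler (KL) divergence from $P_\mu$. The belief $\delta_\omega$ is a ***strict Berk-Nash equilibrium*** if $\omega\succ_{\delta_\omega}\omega'$ for all $\omega'\ne\omega$.

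**Definition 2.** State $\omega$ is ***$p$-dominant*** if $\omega\succsim^p_{\delta_\omega}\omega'$ for all $\omega'$. Its ***index*** is
$$r(\omega):=\sup\{p>0:\omega\text{ is }p\text{-dominant}\},\qquad \sup\emptyset:=0.$$

Under identification, the left-hand side of (1) is strictly convex in $p$ and equals one at $p=0$. Hence $\omega$ is $p$-dominant if and only if $p\le r(\omega)$, and all the inequalities with $\omega'\neq\omega$ are strict if $p<r(\omega)$. Moreover, $r(\omega)>0$ if and only if $\delta_\omega$ is a strict Berk-Nash equilibrium.

The case $p=1$ has a simple meaning. Call a belief $\mu$ ***1-dominant*** if
$$\sum_zP_\mu(z)\frac{\hat P_\mu(z|\omega')}{\hat P_\mu(z|\mu)}\le1\quad\text{for all }\omega'.\tag{2}$$
For $\mu=\delta_\omega$, this agrees with Definition 2. Condition (2) is the first-order condition for $\lambda=\mu$ to maximize the concave function $\lambda\mapsto\sum_zP_\mu(z)\log\hat P_\mu(z|\lambda)$. Thus a Berk-Nash equilibrium fits its own data at least as well as every *state*, while a 1-dominant belief fits them at least as well as every *mixture* of states.

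## 4 Local stability and robustness

**Definition 3.** Belief $\delta_\omega$ is ***robustly stable*** if for every $\gamma<1$ there is $\varepsilon>0$ such that $\mathbb P[\mu_t\to\delta_\omega]\ge\gamma$ under every prior that gives the constant path at $\omega$ probability at least $1-\varepsilon$.

Restricting attention to dogmatic priors gives FII's notion of local stability, which every strict Berk-Nash equilibrium satisfies.

**Theorem 1 (Robust stability).** *Consider any $\omega\in\Omega$.*

1. *$\delta_\omega$ is robustly stable if it has a neighborhood $B$ such that $\omega\succsim^1_\mu\omega'$ for all $\omega'$ and $\mu\in B$, and $\hat P_\mu(\cdot|\mu)\ne\hat P_\mu(\cdot|\omega)$ for all $\mu\in B\setminus\{\delta_\omega\}$. In particular, it suffices that $\omega\succ^1_\mu\omega'$ for all $\omega'\ne\omega$ and $\mu\in B\setminus\{\delta_\omega\}$.*
2. *If $\omega$ is not 1-dominant, then $\delta_\omega$ is not robustly stable. Indeed, for some $p<1$, we have $\mathbb P[\mu_t\to\delta_\omega]=0$ under every break doubt with tail $p$.*

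*Hence, if (1) with $p=1$ and $\mu=\delta_\omega$ is not an equality for any $\omega'\neq\omega$, then $\delta_\omega$ is robustly stable if and only if $\omega$ is 1-dominant.*

The first part uses the linearity that is special to $p=1$. The posterior odds against the constant path form a supermartingale, no matter which other paths the learner entertains. The second part is the more surprising one, because it needs only isolated breaks. Section 5.2 explains the mechanism.

Theorem 1 does not assume identification, so it covers FII's slow-learning environments. It also covers correct specification, where (1) holds with equality at $p=1$, provided that the true signal distribution is not a mixture of the other perceived ones.

## 5 Global stability

### 5.1 A necessary and sufficient criterion

For a dogmatic learner, even a unique locally stable belief need not be globally stable, because beliefs can be trapped among the other states (FII, Example 4). A small turbulent doubt removes all such traps.

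**Theorem 2 (Global stability).** *Suppose the environment is identified, and fix $k$. There is $\bar\eta>0$ such that, under the turbulent doubt with any $\eta<\bar\eta$ and any full-support $\nu$:*

1. *$\mathbb P[\mu_t\to\delta_\omega]>0$ if and only if $\omega$ is 1-dominant.*
2. *If some state is 1-dominant, then almost surely $\mu_t\to\delta_\omega$ for some 1-dominant $\omega$.*

*In particular, $\delta_\omega$ is globally stable if and only if $\omega$ is the only 1-dominant state.*

Applying the theorem requires checking $|\Omega|(|\Omega|-1)$ inequalities. Beyond continuity, full support, and identification, nothing about the environment at mixed beliefs affects which limits are possible or whether convergence is certain.

To see the idea, let $J_t$ be the posterior probability that a new regime begins in period $t$. Each time $J_t$ is substantial, every state regains substantial weight, and a 1-dominant state has a chance to take over for good. So beliefs can avoid converging to a 1-dominant state only if $J_t\to0$. In that case the learner becomes asymptotically dogmatic, and her long-run behavior is described by stationary distributions of the dogmatic process.

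Every such distribution, other than certainty in a 1-dominant state, can be outpredicted by a turbulent regime. At a point mass that is not 1-dominant, this follows from (2). At mixed beliefs, two states coexist and so fit equally well on average, and by strict concavity of the logarithm their even mixture fits strictly better. Repeated episodes in which turbulence outpredicts the learner would push $J_t$ above one.

### 5.2 Selection by isolated breaks

We next allow only calm regimes. A ***fluctuation*** is a stationary distribution of the dogmatic process that gives probability one to mixed beliefs. A ***limit distribution*** of a sample path is a weak limit point of the empirical distributions of $\mu_1,\ldots,\mu_T$ as $T\to\infty$.

**Theorem 3 (Selection).** *Suppose the environment is identified. Fix $k$ with a tail $p$ that differs from every index $r(\omega)$, and let $E_p:=\{\omega:r(\omega)>p\}$. There is $\bar\eta>0$ such that, under the break doubt with any $\eta<\bar\eta$ and any full-support $\nu$:*

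1. *$\mathbb P[\mu_t\to\delta_\omega]>0$ if and only if $\omega\in E_p$.*
2. *If $E_p\ne\emptyset$, then almost surely either $\mu_t\to\delta_\omega$ for some $\omega\in E_p$, or every limit distribution is a fluctuation.*

*In particular, if there is no fluctuation, then $\delta_\omega$ is globally stable if and only if $E_p=\{\omega\}$.*

A heuristic explains the threshold. After $t$ periods near $\delta_\omega$, the possibility of a recent break keeps each rival state's weight at about $t^{-1/p}$. By the Cramér-Lundberg estimate, the most dangerous rival rises from weight $y$ to a substantial weight with probability about $y^{r(\omega)}$. Challenges eventually stop if $\sum_tt^{-r(\omega)/p}<\infty$, that is, if $r(\omega)>p$.

Part 2 goes beyond this local calculation. When $E_p\neq\emptyset$, it rules out endless movement among weak equilibria, as well as cycles that linger ever longer near successive point masses. The remaining possibility is absent in the following cases.

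**Lemma 1.** *An identified environment has no fluctuation if any of the following holds:*

- *(a) Dogmatic beliefs converge almost surely from every initial belief in $\Delta(\Omega)$.*
- *(b) The states can be enumerated so that $\omega_i\succ_{\delta_{\omega_i}}\omega_j$ whenever $i<j$.*
- *(c) $\Omega\subset\mathbb R$; at each $\delta_\omega$, no other state has the same KL divergence as $\omega$; and for all states $b,c>a$, $b\succ_{\delta_a}a$ implies $b\succ_{\delta_c}a$.*

Condition (b) is the strict form of the ordering condition in FII's Theorem 4, without their requirement that all other point masses be unstable. The last requirement in (c) follows from the complementarity condition in their Appendix F. Both allow many equilibria.

Suppose that there is no fluctuation, that one state has a strictly higher index than all others, and that the others have indices below one. Theorem 3 then makes that state globally stable for an interval of tails $p$. It is also the only state that can be globally stable for any tail covered by the theorem.

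### 5.3 Restoring convergence

Theorem 2 gives no convergence when there is no 1-dominant state. However, a 1-dominant *belief* always exists, and the theorem can be used to reach it.

**Theorem 4 (Convergence).** *Suppose that, for all $\mu$ and $\omega$, $\hat P_\mu(\cdot|\omega)$ is not a convex combination of the distributions $\hat P_\mu(\cdot|\omega')$, $\omega'\ne\omega$. Then for every full-support $\nu$ and every $\varepsilon\in(0,1)$, there is an $\varepsilon$-doubt under which beliefs converge almost surely to a 1-dominant belief.*

The hypothesis holds in every identified two-state environment, including those with cycles of the kind found by Nyarko (1991). Unlike the earlier doubts, this one may depend on the environment and may allow the state to change forever. The theorem says that cycling is not robust. It does not say that a typical doubt eliminates it.

## 6 Applications

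Both examples have binary signals. Let $x=P_\mu(1)$, $a=\hat P_\mu(1|\omega)$, and $b=\hat P_\mu(1|\omega')$. Then
$$\sum_zP_\mu(z)\frac{\hat P_\mu(z|\omega')}{\hat P_\mu(z|\omega)}-1=\frac{(x-a)(b-a)}{a(1-a)}.\tag{3}$$
So $\omega$ 1-dominates $\omega'$ unless its prediction error points toward $\omega'$, however small that error is.

### 6.1 Confirmation bias

Suppose that at $\delta_\omega$ the learner believes signals match the state with probability $\alpha>1/2$, while the perceived signal equals $\omega$ with true probability $x>1/2$. Solving (1) with equality gives
$$r(\omega)=\frac{\log(x/(1-x))}{\log(\alpha/(1-\alpha))}.\tag{4}$$

In Example 1, $x=\alpha+(1-\alpha)\chi>\alpha$ at the true state, so its index exceeds one. At the false state, $x=1-\alpha+\alpha\chi$. Its index lies in $(0,1)$ exactly when
$$\frac{2\alpha-1}{2\alpha}<\chi<\frac{2\alpha-1}{\alpha}.$$
In this range, Theorem 3 and Lemma 1(b) show that the truth is globally stable under every small break doubt whose tail exceeds that index. Above this range, the false belief is robustly stable by Theorem 1.

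Formula (4) also shows that selection need not follow KL divergence. Consider an identified two-state environment with $(\alpha,x)=(0.55,0.70)$ at one point mass and $(0.90,0.88)$ at the other. The second equilibrium fits better, with divergence $0.002$ against $0.047$. It also beats its rival state by a wider margin, $1.67$ against $0.08$. Yet the indices are $4.2$ and $0.91$, so small break doubts with tail near one select the first.

### 6.2 Fast and slow learning

FII's monopolist faces high demand with probability $\omega^*-\beta\cdot\text{price}$ and believes the slope to be $\hat\beta$. If $\hat\beta\ne\beta$, then $x\ne a$ at $\delta_{\omega^*}$ for $\omega=\omega^*$. If $\omega^*$ is not an extreme state, some rival has $b-a$ of the same sign as $x-a$. By (3) and Theorem 1, $\delta_{\omega^*}$ is not robustly stable, although it is globally stable for a dogmatic learner when $|\hat\beta-\beta|$ is small (FII, Proposition 2).

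Now take the costly information setting of FII's Proposition 3, with an agent who underestimates the base rate of good news. Precision is positive at mixed beliefs and vanishes at point masses. So at mixed beliefs near certainty in the highest state, that state has $x>a$ and every rival has $b<a$. By (3) and Theorem 1, certainty in the highest state is robustly stable, whatever the truth.

## 7 Concluding remarks

A learner who allows even slightly for change puts her beliefs to a test that a dogmatic learner never applies. The test is $p$-dominance, with $p$ determined by how quickly her doubt fades. Applying it also removes much of the complexity of the global dynamics.

Some limits should be noted. Theorems 2–4 require identification, so we treat slow learning only locally. Theorem 3 leaves open the boundary case $r(\omega)=p$ and does not say which fluctuations survive. Its ranking uses a common tail for all states, and state-dependent tails could change it, as state-dependent mutations do in Bergin and Lipman (1996). Finally, all results are asymptotic. When $\eta$ is small, an equilibrium may last a long time before it fails.

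# Appendix: Main Proofs

## A Preliminaries

Fix a break doubt or a turbulent doubt. Each regime has a *type* $\theta\in\Theta$, where $\Theta=\Omega$ for a break doubt and $\Theta$ is the disjoint union of $\Omega$ and $\Lambda$ for a turbulent doubt. We use the following notation.

- $\sigma$ is the full-support distribution of the type of each regime after the first.
- $K_\theta(n)$ is the probability that a type-$\theta$ regime lasts exactly $n$ periods, and $\bar K_\theta(a)$ is the probability that it lasts more than $a$ periods. Write $K(n):=\eta k(n)$.
- $\theta_t$ is the type in force in period $t$. Given the types, the learner's likelihood of $z_t$ is $\hat P_{\mu_t}(z_t|\theta_t)$.
- Given $z_0,\ldots,z_{t-1}$, $m_t(\theta)$ is her posterior probability that $\theta_t=\theta$. For $t\ge1$, $J_t$ is her posterior probability that a new regime begins in period $t$.

Clearly $\mu_t(\omega)\ge m_t(\omega)\ge\sigma(\omega)J_t$. Therefore
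$$J_t\to0\ \text{ if } m_t(\omega)\to0\text{ for some }\omega,\text{ and in particular if }\mu_t\text{ converges to a point mass.}\tag{5}$$

For a type or mixture $\theta$, define its gain over the learner's own predictions as
$$\Gamma_\theta(t,n):=\sum_{u=t}^{t+n-1}\log\frac{\hat P_{\mu_u}(z_u|\theta)}{\hat P_{\mu_u}(z_u|\mu_u)}.$$
Let $\Pi^\circ$ be the law of the sequence of types when the first type is also drawn from $\sigma$. Let $\Pi_t$ be the learner's posterior law of $(\theta_t,\theta_{t+1},\ldots)$ given $z_0,\ldots,z_{t-1}$. Set
$$C:=\frac{1}{(1-\eta)\min_\theta\sigma(\theta)}.$$

**Lemma 2.** *After every history, $\Pi_t\le C\Pi^\circ$. Moreover, for all $t,n\ge1$ and $\theta\in\Theta$,*
$$J_{t+n}\ge J_t\,K(n)/C,\tag{6}$$
$$J_{t+n}\ge J_t\,\sigma(\theta)K_\theta(n)\,e^{\Gamma_\theta(t,n)}.\tag{7}$$

*Proof.* Condition on $\theta_t$ and on the number $a\ge0$ of earlier periods for which the current regime has been in force. If the regime is turbulent, its remaining duration has the same law as that of a new one. If it is calm, it lasts exactly $n$ more periods with probability $K(a+n)/\bar K_{\theta_t}(a)\le K(n)/(1-\eta)$, and forever with probability at most $1$. In either case, the law of the remaining duration is at most $(1-\eta)^{-1}$ times that of a new regime of the same type. Later regimes are independent, so $\Pi_t\le C\Pi^\circ$.

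Let $L$ be the likelihood of the realized $z_t,\ldots,z_{t+n-1}$, as a function of the types. After these signals, the posterior probability that a regime began at $t$ is
$$J_t\,\mathbb E_{\Pi^\circ}[L]/\mathbb E_{\Pi_t}[L]\ge J_t/C.$$
On that event, the regime in force in period $t+n-1$ has lasted $a\le n$ periods. It ends then with probability at least $K(a)\ge K(n)$ if calm, and with probability $\eta\ge K(n)$ if turbulent. This gives (6).

The right-hand side of (7) is the posterior probability, at $t+n$, that a type-$\theta$ regime began at $t$ and lasted exactly $n$ periods. On that event a new regime begins at $t+n$. □

The next lemma shows that a sufficiently dominant state either takes over or vanishes.

**Lemma 3.** *Suppose the environment is identified, and that either*

- *(a) the doubt is a break doubt, $r(\omega)>p$, and $\eta$ is below a positive threshold that does not depend on $\nu$; or*
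- *(b) the doubt is turbulent and $\omega$ is 1-dominant.*

*Then almost surely $m_t(\omega)\to0$ or $m_t(\omega)\to1$, and the latter has positive probability.*

*Proof.* **Step 1: Constants.** We choose $q\in(p,1)$ with $q<r(\omega)$, a neighborhood $B$ of $\delta_\omega$, and numbers $\rho_\theta$ with three properties.

(i) $\rho_\omega=1$. For calm $\theta\ne\omega$, $\rho_\theta<1$. For turbulent $\theta$, $\rho_\theta=1+\varepsilon$, where $\varepsilon>0$ and $(1-\eta)^q(1+\varepsilon)<1$.

(ii) $A:=\sum_\theta\sigma(\theta)^q\sum_{n\geq1}K_\theta(n)^q\rho_\theta^n<1$.

(iii) For every $\theta$,
$$\sum_zQ(z)\left(\frac{\hat P_\mu(z|\theta)}{\hat P_\mu(z|\omega)}\right)^q\le\rho_\theta$$
whenever $Q=\hat P_\mu(\cdot|\omega)$ and $\mu$ is arbitrary, or $Q=P_\mu$ and $\mu\in B$.

Note that $\sum_nk(n)^q<\infty$ for $q>p$. In case (a), fix any admissible $q$. Then (i) gives $A\le|\Omega|\eta^q\sum_nk(n)^q$, which is below one for small $\eta$. In case (b), bound the calm $\rho_\theta$ by one. The resulting bound on $A$ tends to $(\eta+1)/2<1$ as $q\uparrow1$ and $\varepsilon\downarrow0$, so we can fix $q$ and $\varepsilon$ accordingly.

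It remains to arrange (iii). For calm $\theta\ne\omega$ and $Q=\hat P_\mu(\cdot|\omega)$, the sum is below one by strict concavity and identification, uniformly in $\mu$ by compactness. For $Q=P_\mu$ and $\mu=\delta_\omega$, it is below one because $q<r(\omega)$. For turbulent $\theta$, the sum is at most one in both situations, by Jensen's inequality and, in the second, 1-dominance. Continuity now yields $B$ and the calm $\rho_\theta$.

**Step 2: A fractional moment bound.** Fix $c>0$ and a history at date $t$ with $m_t(\omega)\ge c$. For an integer $n$, define an auxiliary law $\mathbb Q_n$ for the subsequent signals. It draws $z_u$ from $P_{\mu_u}$ if $u\ge t+n$ and $\mu_u\in B$, and from $\hat P_{\mu_u}(\cdot|\omega)$ otherwise. Let
$$X_j:=\mathbb E_{\Pi^\circ}\Big[\mathbf 1\{\theta_j\ne\omega\}\prod_{u=0}^{j-1}\frac{\hat P_{\mu_{t+u}}(z_{t+u}|\theta_u)}{\hat P_{\mu_{t+u}}(z_{t+u}|\omega)}\Big],$$
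where the expectation is over types only. Under $\Pi_t$, the type is $\omega$ forever with probability at least $(1-\eta)c$. Bayes' rule and Lemma 2 therefore give
$$1-m_{t+j}(\omega)\le\frac{C}{(1-\eta)c}X_j.\tag{8}$$

Expand $X_j$ as a finite sum over lists of completed regimes $(\theta^1,n_1),\ldots,(\theta^l,n_l)$, followed by a current regime of type $\theta\ne\omega$ that has been in force for $a\ge0$ earlier periods, with $n_1+\cdots+n_l+a=j$. Such a list has probability
$$\sigma(\theta)\bar K_\theta(a)\prod_i\sigma(\theta^i)K_{\theta^i}(n_i).$$
By (iii) and iterated conditioning, the $q$th moment of its likelihood ratio under $\mathbb Q_n$ is at most $\rho_\theta^a\prod_i\rho_{\theta^i}^{n_i}$. Since $x\mapsto x^q$ is subadditive, we obtain $\mathbb E_{\mathbb Q_n}[X_j^q]\le b_j$, where $b_j$ does not depend on $n$, $t$, or the history, and
$$\sum_jb_j\le\frac1{1-A}\sum_{\theta\ne\omega}\sigma(\theta)^q\sum_{a\ge0}\bar K_\theta(a)^q\rho_\theta^a<\infty.$$
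The last sum is finite by (i).

**Step 3: Return to the true law.** By (8) and Step 2, $\sum_j(1-m_{t+j}(\omega))^q$ has finite expectation under $\mathbb Q_n$. So $m_{t+j}(\omega)\to1$ almost surely under that law.

Choose $\kappa>0$ such that $\mu(\omega)>1-\kappa$ implies $\mu\in B$. Markov's inequality gives
$$\mathbb Q_n[\mu_{t+j}\notin B\text{ for some }j\ge n]\le\Big(\frac{C}{(1-\eta)c\kappa}\Big)^q\sum_{j\ge n}b_j.$$
Fix $n$, independently of the history, so that this is at most $1/2$. Let $H$ be the event that $\mu_{t+j}\in B$ for all $j\ge n$ and $m_{t+j}(\omega)\to1$. Then $\mathbb Q_n[H]\ge1/2$.

From date $t+n$ on, the true law agrees with $\mathbb Q_n$ until beliefs leave $B$. Every string of $n$ signals has true probability at least $\varepsilon_0^n$, where $\varepsilon_0:=\min_{\mu,z}P_\mu(z)>0$. So $H$ has true conditional probability at least $\varepsilon_0^n/2$.

Thus the conditional probability that $m_s(\omega)\to1$ is bounded away from zero whenever $m_t(\omega)\ge c$. Taking $t=0$ gives the positive probability. By Lévy's zero-one law, almost surely on the complement of $\{m_s(\omega)\to1\}$, the inequality $m_t(\omega)\ge c$ holds only finitely often. Since $c$ is arbitrary, $m_t(\omega)\to0$ there. □

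We now study paths on which $J_t\to0$. The remaining lemmas in this section hold almost surely on that event, simultaneously for all limit distributions.

**Lemma 4.** *Almost surely on $\{J_t\to0\}$, the posterior weight on turbulent types tends to zero, and every limit distribution $\pi$ is stationary for the dogmatic process. Moreover, along any subsequence on which the empirical distribution of beliefs tends to $\pi$, the empirical distribution of $\Gamma_\theta(t,n)$ tends to the law of $\Gamma_\theta(0,n)$ under $\mathbb P^0_\pi$, for all $\theta$ and $n$.*

*Proof.* A turbulent regime ends with probability $\eta$. So, given $z_0,\ldots,z_{t-1}$, the learner assigns probability at most $(1+1/\eta)J_t$ to the event that period $t-1$ was turbulent or a new regime begins at $t$. Outside this event, period $t$ is calm and $\omega_t=\omega_{t-1}$. Her posterior on $\omega_{t-1}$ is $\psi(\mu_{t-1},z_{t-1})$. Hence, on $\{J_t\to0\}$, the turbulent weight vanishes and
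$$\|\mu_t-\psi(\mu_{t-1},z_{t-1})\|\to0.\tag{9}$$

For a string $w\in Z^n$, let $\psi_w(\mu)$ be the dogmatic update of $\mu$ after $w$. This map is uniformly continuous. For continuous $f$ and $z\in Z$, the variables
$$f(\mu_t)\,\mathbf 1\{(z_t,\ldots,z_{t+n-1})=w\}\big(\mathbf 1\{z_{t+n}=z\}-P_{\mu_{t+n}}(z)\big)$$
are bounded martingale differences, so their time averages tend to zero almost surely. By separability, one null set serves for all $f$, $w$, and $z$. By (9), we may replace $P_{\mu_{t+n}}(z)$ with $P_{\psi_w(\mu_t)}(z)$ without changing the limit.

Induction on $n$ now shows that, along the subsequence, the empirical distribution of $(\mu_t,z_t,\ldots,z_{t+n-1})$ tends to the law of $(\mu_0,z_0,\ldots,z_{n-1})$ under $\mathbb P^0_\pi$. The case $n=1$, together with (9), gives stationarity. By (9) again, $\Gamma_\theta(t,n)$ differs by $o(1)$ from the corresponding dogmatic gain, which is a continuous function of $(\mu_t,z_t,\ldots,z_{t+n-1})$. This gives the last claim. □

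The next inequality is the main tool. It says that large gains must be rare.

**Lemma 5.** *Almost surely on $\{J_t\to0\}$, every limit distribution $\pi$ has the following property. If $\theta\in\Theta$, $n\ge1$, $g\in\mathbb R$, and $d>0$ satisfy $\mathbb P^0_\pi[\Gamma_\theta(0,n)>g]\ge d$, then for every integer $h\ge1$,*
$$g+\log\big(\sigma(\theta)K_\theta(n)\big)\le\Big(1+\frac n{dh}\Big)\log\frac C{K(h)}.\tag{10}$$

*Proof.* By Lemma 4, along a subsequence of horizons $T$, at least $(d-o(1))T$ dates $t\in[1,T]$ have $\Gamma_\theta(t,n)>g$. Choose greedily among them dates $t_1<\cdots<t_l$ with $t_{i+1}\ge t_i+n$. Then $l\ge(d-o(1))T/n$.

The $l$ gaps $[1,t_1],[t_1+n,t_2],\ldots,[t_{l-1}+n,t_l]$ have total length at most $T$. They can be cut into at most $l+T/h$ pieces of length at most $h$. Apply (6) to each piece and (7) to each block $[t_i,t_i+n]$:
$$1\ge J_{t_l+n}\ge J_1\big(\sigma(\theta)K_\theta(n)e^g\big)^l\big(K(h)/C\big)^{l+T/h}.$$
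Here $J_1=K(1)>0$. Take logarithms, divide by $l$, and let $T\to\infty$. □

**Lemma 6.** *Under a break doubt with tail $p$, suppose that $\omega$ is not $p$-dominant. Then almost surely on $\{J_t\to0\}$, every limit distribution gives probability zero to $\delta_\omega$. In particular, $\mathbb P[\mu_t\to\delta_\omega]=0$.*

*Proof.* Choose $\omega'$ such that $\xi(z):=\log\frac{\hat P_{\delta_\omega}(z|\omega')}{\hat P_{\delta_\omega}(z|\omega)}$ satisfies
$$a:=\log\sum_zP_{\delta_\omega}(z)e^{p\xi(z)}>0.$$
Let $P^*(z):=P_{\delta_\omega}(z)e^{p\xi(z)-a}$, and let $x$ be the mean of $\xi$ under $P^*$. Then $I:=px-a$ is the KL divergence of $P^*$ from $P_{\delta_\omega}$, so $I\ge0$. Fix $\varepsilon\in(0,a/(2p))$.

Started at $\delta_\omega$, the dogmatic belief never moves, and $\Gamma_{\omega'}(0,n)$ is a sum of $n$ independent copies of $\xi$. Under $P^*$, this sum lies in $(n(x-\varepsilon),n(x+\varepsilon))$ with probability at least $1/2$ for large $n$. By a change of measure, under $P_{\delta_\omega}$ it exceeds $n(x-\varepsilon)$ with probability at least $\frac12e^{-n(I+p\varepsilon)}$.

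Suppose a limit distribution gives $\delta_\omega$ probability $f>0$. Apply (10) with
$$\theta=\omega',\quad g=n(x-\varepsilon),\quad d=\tfrac f2e^{-n(I+p\varepsilon)},\quad h=\lceil n^2e^{n(I+p\varepsilon)}\rceil.$$
Then $n/(dh)\to0$. By the definition of the tail, $\log K(n)=O(\log n)$ and $\log(C/K(h))=n(I/p+\varepsilon)+o(n)$. Dividing (10) by $n$ and letting $n\to\infty$ gives
$$x-\varepsilon\le I/p+\varepsilon=x-a/p+\varepsilon,$$
which contradicts the choice of $\varepsilon$. The last claim follows from (5). □

**Lemma 7.** *Suppose the environment is identified. There is $\bar\eta>0$, not depending on $\nu$, such that the following holds under any turbulent doubt with $\eta<\bar\eta$. Almost surely on $\{J_t\to0\}$, every limit distribution is concentrated on the point masses of 1-dominant states.*

*Proof.* There is $c_0>0$ with two properties. First, for all $\mu$ and all distinct states $i,j$,
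$$\sum_zP_\mu(z)\log\frac{\frac12\hat P_\mu(z|i)+\frac12\hat P_\mu(z|j)}{\sqrt{\hat P_\mu(z|i)\hat P_\mu(z|j)}}\ge c_0.\tag{11}$$
This follows from the inequality of arithmetic and geometric means, identification, full support, and compactness. Second, for each state $i$ that is not 1-dominant, some $\lambda\in\Delta(\Omega)$ satisfies
$$\sum_zP_{\delta_i}(z)\log\frac{\hat P_{\delta_i}(z|\lambda)}{\hat P_{\delta_i}(z|i)}\ge c_0,\tag{12}$$
because the first-order condition (2) fails at $\delta_i$.

Choose $\bar\eta$ so that for all $\eta<\bar\eta$, we have $-\log(1-\eta)<c_0/4$, and every $\lambda$ has a grid point $\theta\in\Lambda$ with
$$|\log\hat P_\mu(z|\theta)-\log\hat P_\mu(z|\lambda)|<c_0/4\quad\text{for all }\mu,z.$$

Suppose a limit distribution $\pi$ gives probability $f>0$ to beliefs with support exactly $S$, where $S$ is not a single 1-dominant state. Dogmatic updating preserves supports, so the conditional distribution $\pi_S$ is stationary. We claim that for some $\lambda$,
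$$\mathbb P^0_{\pi_S}[\Gamma_\lambda(0,n)>3nc_0/4]\to1.\tag{13}$$

If $S=\{i\}$, this follows from (12) and the law of large numbers. Otherwise, take distinct $i,j\in S$ and $\lambda=\frac12(\delta_i+\delta_j)$. For the dogmatic learner, $\Gamma_i(0,n)=\log(\mu_n(i)/\mu_0(i))$. By stationarity this sequence is tight, so $\Gamma_i(0,n)/n\to0$ in probability, and likewise for $j$. The difference $\Gamma_\lambda-\frac12\Gamma_i-\frac12\Gamma_j$ is a sum of $n$ bounded terms, each with conditional mean at least $c_0$ by (11). The martingale law of large numbers gives (13).

Let $\theta$ be the grid point for $\lambda$. For large $n$, (10) applies with $g=nc_0/2$, $d=f/2$, and $h=n$. Since $K_\theta(n)=\eta(1-\eta)^{n-1}$, its left-hand side is at least $nc_0/4-O(1)$. Its right-hand side is $O(\log n)$. This is a contradiction. □

## B Proof for Section 4

### B.1 Proof of Theorem 1

*Part 1.* Let $Y_t$ be the reciprocal of the posterior probability of the constant path at $\omega$. Then $\mu_t(\omega)\ge1/Y_t$ and
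$$Y_{t+1}=Y_t\,\frac{\hat P_{\mu_t}(z_t|\mu_t)}{\hat P_{\mu_t}(z_t|\omega)}.$$
Choose $\kappa>0$ such that $D:=\{\mu:\mu(\omega)\ge1/(1+\kappa)\}\subseteq B$, and let $\tau:=\inf\{t:Y_t>1+\kappa\}$. Before $\tau$, beliefs lie in $D$. Averaging (1) with $p=1$ over $\omega'$ with weights $\mu_t$ shows that $Y_{\min\{t,\tau\}}-1$ is a nonnegative supermartingale. If the prior gives the constant path probability at least $1-\varepsilon$, the maximal inequality yields
$$\mathbb P[\tau<\infty]\le\frac{\varepsilon}{(1-\varepsilon)\kappa}.$$

On $\{\tau=\infty\}$, $Y_t$ converges almost surely to a limit in $[1,1+\kappa]$, so $Y_{t+1}/Y_t\to1$. Let $U$ be an open neighborhood of $\delta_\omega$. On the compact set $D\setminus U$, the function
$$\mu\mapsto\max_z\left|\frac{\hat P_\mu(z|\mu)}{\hat P_\mu(z|\omega)}-1\right|$$
is bounded away from zero. Each signal has probability at least $\varepsilon_0=\min_{\mu,z}P_\mu(z)>0$. By the conditional Borel-Cantelli lemma, infinitely many visits to $D\setminus U$ would almost surely contradict $Y_{t+1}/Y_t\to1$. So $\mu_t\to\delta_\omega$ almost surely on $\{\tau=\infty\}$, which proves robust stability.

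Now suppose that $\omega\succ^1_\mu\omega'$ for all $\omega'\ne\omega$ and $\mu\in B\setminus\{\delta_\omega\}$. Weak dominance at $\delta_\omega$ follows by continuity. For $\mu\in B\setminus\{\delta_\omega\}$, averaging gives $\sum_zP_\mu(z)\hat P_\mu(z|\mu)/\hat P_\mu(z|\omega)<1$, so the two perceived distributions differ.

*Part 2.* If $\omega$ is not 1-dominant, then by continuity it is not $p$-dominant for some $p<1$. Apply Lemma 6, which does not use identification. A break doubt gives the constant path at $\omega$ probability at least $(1-\eta)\nu(\omega)$, which can be made arbitrarily close to one.

The final equivalence follows because strict inequalities at $\delta_\omega$ persist in a neighborhood. □

## C Proofs for Section 5

### C.1 Proof of Theorem 2

Take $\bar\eta$ from Lemma 7, and let $E$ be the set of 1-dominant states. If $\omega\in E$, then $\mathbb P[\mu_t\to\delta_\omega]>0$ by Lemma 3(b). If $\mu_t\to\delta_\omega$, then $J_t\to0$ by (5), and the only limit distribution is concentrated on $\delta_\omega$. By Lemma 7, this has probability zero unless $\omega\in E$. This proves part 1.

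Suppose $E\ne\emptyset$. By Lemma 3(b), almost surely either $\mu_t\to\delta_\omega$ for some $\omega\in E$, or $m_t(\omega)\to0$ for all $\omega\in E$. In the second case, $J_t\to0$ by (5). The turbulent weight then vanishes by Lemma 4, so $\mu_t(\omega)\to0$ for all $\omega\in E$. A limit distribution exists by compactness, and it gives probability zero to every $\delta_\omega$ with $\omega\in E$. By Lemma 7, the second case has probability zero. This proves part 2. □

### C.2 Proof of Theorem 3

Choose $\bar\eta$ so that Lemma 3(a) applies to every $\omega\in E_p$. States outside $E_p$ have $r(\omega)<p$, so they are not $p$-dominant. Part 1 follows from Lemmas 3 and 6.

For part 2, note that $m_t=\mu_t$ under a break doubt. By Lemma 3, almost surely either $\mu_t\to\delta_\omega$ for some $\omega\in E_p$, or $\mu_t(\omega)\to0$ for all $\omega\in E_p$. In the second case, $J_t\to0$ by (5). Every limit distribution is then stationary by Lemma 4. It gives probability zero to the point masses of states in $E_p$, and by Lemma 6 also to all other point masses. So it is a fluctuation. □

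### C.3 Proof of Lemma 1

(a) Under a stationary law, $\|\mu_{t+1}-\mu_t\|$ has the same distribution for all $t$. Almost sure convergence thus implies $\mu_1=\mu_0$ almost surely. By identification and full support, a mixed belief moves with positive probability. So there is no fluctuation.

(b) Suppose there is a fluctuation. By conditioning, there is a stationary $\pi$ concentrated on beliefs with a fixed support $S$, where $|S|\ge2$. Let $i$ be the first state of $S$ in the enumeration. In the environment restricted to $S$, $\delta_i$ is a strict Berk-Nash equilibrium.

We use two facts about dogmatic learning from FII. First, from full-support beliefs near a strict Berk-Nash equilibrium, beliefs converge to it with positive probability (their Corollary 1). Second, in an identified environment with $P_\mu=\hat P_\mu(\cdot|i)$ for all $\mu$, beliefs converge to $\delta_i$ almost surely from every full-support belief (their Corollary 2).

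By the second fact, from any belief with support $S$, some finite string of signals leads into any given neighborhood of $\delta_i$. Every string has positive true probability, so the first fact gives $\mathbb P^0_\pi[\mu_t\to\delta_i]>0$. But by Fatou's lemma and stationarity, this probability is at most $\pi(U)$ for every open $U\ni\delta_i$. Hence it is at most $\pi(\{\delta_i\})=0$, a contradiction.

(c) Write $a\to b$ if $b\succ_{\delta_a}a$. Suppose this relation has a cycle, and take a shortest one. Let $a$ be its lowest state, with $c\to a\to b$. Then $b\succ_{\delta_c}a\succ_{\delta_c}c$. So $b\ne c$ and $c\to b$, which gives a shorter cycle. Hence the relation is acyclic. Enumerate the states so that every arrow points to an earlier state. Since there are no ties, (b) holds. □

### C.4 Proof of Theorem 4

The hypothesis implies identification. If some state is 1-dominant, Theorem 2 gives the result, so suppose none is.

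The correspondence
$$\mu\mapsto\operatorname*{argmax}_{\lambda\in\Delta(\Omega)}\sum_zP_\mu(z)\log\hat P_\mu(z|\lambda)$$
is upper hemicontinuous with nonempty, compact, convex values. By Kakutani's theorem, it has a fixed point $\mu^*$. This belief satisfies (2), and hence is mixed.

Add a state $*$, which stands for an independent draw from $\mu^*$. For $\mu'\in\Delta(\Omega\cup\{*\})$, let
$$\varphi(\mu'):=\sum_{\omega\in\Omega}\mu'(\omega)\delta_\omega+\mu'(*)\mu^*.$$
Define an enlarged environment by
$$P'_{\mu'}:=P_{\varphi(\mu')},\qquad\hat P'_{\mu'}(\cdot|\omega):=\hat P_{\varphi(\mu')}(\cdot|\omega),\qquad\hat P'_{\mu'}(\cdot|*):=\hat P_{\varphi(\mu')}(\cdot|\mu^*).$$
It satisfies Assumption 1. It is also identified: since $\mu^*$ is mixed, $\hat P_\mu(\cdot|\mu^*)=\hat P_\mu(\cdot|\omega)$ would make $\hat P_\mu(\cdot|\omega)$ a convex combination of the other perceived distributions. By (2), $*$ is 1-dominant in the enlarged environment, and no state in $\Omega$ is.

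Take a turbulent doubt in the enlarged environment, with initial belief $(1-\eta)\nu+\eta\delta_*$. Choose $\eta$ small enough that Theorem 2 applies and $(1-\eta)^2\ge1-\varepsilon$. Then its beliefs satisfy $\mu'_t\to\delta_*$ almost surely.

Replacing each occurrence of $*$ by an independent draw from $\mu^*$ turns this prior into a prior over paths in $\Omega$. That prior gives the constant path at each $\omega$ probability at least $(1-\eta)^2\nu(\omega)$, so it is an $\varepsilon$-doubt. By induction on $t$, its beliefs are $\mu_t=\varphi(\mu'_t)$, and its signals have the same true law as in the enlarged environment. Therefore $\mu_t\to\mu^*$ almost surely. □
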